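\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assump}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Ascending Auctions with Omitted Covariates:\\ Identification of Revenues and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
I study ascending auctions in which each private value is the product of a bounded i.i.d.\ bidder component and an independent, unobserved auction-level factor. The only bid observed is the transaction price, and the number of bidders varies exogenously. This model is known to be identified for piecewise analytic densities. I show that, without analyticity, no finite set of auction sizes guarantees identification. For all $m$ and $s$, two structures with $s$ times differentiable distribution functions can generate exactly the same price distributions at every size up to $m$, and yet have different expected revenue functions. In these examples the support reaches zero, the density vanishes to high order at the top, and the revenue gap is small. The construction also shows that ratios of Laplace transforms of powers do not determine a distribution function, which answers a question of Konstantopoulos and Yuan.

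Conversely, any two sizes identify the model if the upper tail of the bidder component behaves like a power of order $\alpha$ together with $\lceil2\alpha\rceil+1$ derivatives. This covers densities that are twice continuously differentiable and positive at the top. If the bidder component is also continuously distributed and bounded away from zero, a bounded number of bidders need not be observed: an excluded participation shifter of unknown effect suffices, under a rank condition.
\end{abstract}

\section{Introduction}

A seller who wants to set a reserve price from past ascending auctions often has only their transaction prices and a few characteristics of the objects. \citet{zin26} develops estimation and inference for this situation. He removes the characteristics by a log-linear regression and treats the homogenized price as the second highest of $n$ independent values, whose density is Lipschitz on a compact support. The approach requires that no relevant characteristic be omitted. This is demanding. In the data of \citet{hqt20}, unobserved heterogeneity accounts for two thirds of the price variation left after controlling for observables.

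This paper asks what remains identified when a covariate is omitted from that regression. Homogenized values then take the form $\Theta V_i$, where $\Theta$ is common to the bidders and unobserved. A single auction size cannot separate the two factors. Data sets usually contain several sizes, however; the application in \citet{zin26} has two and three bidders. Each size contributes a whole distribution function, and only two distribution functions are unknown. One would therefore expect two sizes to suffice, or at least some finite number of them.

The main result is that no finite number suffices (Theorem \ref{thm:neg}). For any $m$, I construct two structures that have the same price distribution at each of the sizes $2,\dots,m$ and different expected revenue functions. Their densities can have any prescribed finite number of derivatives, so they meet the regularity condition of \citet{zin26}. Such pairs exist arbitrarily close to any structure with bounded $\Theta$, including one in which nothing is omitted. When the seller's value is zero, the optimal reserve prices of two observationally equivalent structures can differ by any given factor. An infinite set of sizes always identifies the model, so this determines exactly which sets of sizes guarantee identification. Two limitations should be stated at once. The value densities in the examples have support reaching zero and vanish to high order at the top. Also, the revenue gap is small: the theorem concerns point identification and does not show that identified sets are wide.

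The second result locates the source of the failure. Suppose the upper tail of $V_i$ behaves like a power of order $\alpha$, together with $s$ derivatives. If $s\ge\lceil2\alpha\rceil+1$, any two sizes identify the model (Theorem \ref{thm:pos}). The rest of the distribution is unrestricted, and competing structures need no smoothness at all. The counterexamples have tails of the same kind, with $s$ up to a small multiple of $\alpha$. Thus the smoothness needed for identification grows linearly with the tail exponent.

The third result dispenses with observing the number of bidders. Suppose that $V_i$ is also continuously distributed and bounded away from zero, and that the number of bidders is bounded. Prices and an excluded participation shifter of full rank then identify values, heterogeneity, and participation (Theorem \ref{thm:unobs}). Unobserved heterogeneity and an unobserved number of bidders are both listed as open directions by \citet{zin26}.

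The counterexamples rest on the following idea. Fast oscillations in a c.d.f.\ $F$ let the local averages of $F,F^2,\dots,F^m$ be adjusted independently of one another. The oscillations can in turn be hidden by a slight change in the distribution of $\Theta$. Hiding them leaves a much smaller error, which is removed by faster oscillations, and so on. Correcting errors by oscillations is the method of convex integration, due to \citet{nash54}; see also \citet{dls09}. The work here lies in hiding the oscillations while keeping the distribution functions increasing and the values bounded.

The identification problem goes back to \citet{ah02}. \citet{agq13} use variation in the number of bidders to bound revenue under general positive dependence. The closest paper is \citet{hqt20}, who obtain point identification from prices in the separable model, assuming piecewise analytic densities. \citet{ky21} isolate the underlying question: does the ratio of the Laplace transforms of two powers of a function determine the function? They prove that it does for nondecreasing right-analytic functions, and \citet{hyz23} study the problem without monotonicity. To my knowledge, the case of general distribution functions has remained open. Proposition \ref{prop:ky} settles it in the negative.

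Other papers rely on more data from each auction. \citet{clx24} identify the separable model from the \emph{joint} distribution of two order statistics; see also \citet{luo26}. Proposition \ref{prop:ky} shows that the \emph{marginal} distributions of all the order statistics are not enough. With an unknown number of bidders, \citet{fl22} and \citet{lx23} use additional bids, \citet{hqt20} use a participation shifter, and \citet{gl26} use density discontinuities specific to first-price auctions. Theorem \ref{thm:unobs} takes the idea of a shifter from \citet{hqt20}. It uses no information on how the shifter acts, apart from a rank condition.

Section \ref{sec:frame} sets out the model. Section \ref{sec:neg} gives the negative results, Section \ref{sec:pos} gives the positive ones, and Section \ref{sec:con} lists open questions. The Appendix proves the results in the text from three auxiliary lemmas, which are proved in the Supplementary Material.

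\paragraph{Notation.} $V_{(j:n)}$ is the $j$th smallest of $V_1,\dots,V_n$. For a c.d.f.\ $H$, $dH$ is the associated measure. Convolution is written $*$, and $\delta_x$ is the unit mass at $x$. $C^s$ denotes the $s$ times continuously differentiable functions, and $C_c^\infty$ the smooth functions with compact support.

\section{Framework}\label{sec:frame}

I first describe the auction and the seller's objective, and then the data.

\subsection{Auction model and expected revenue}

An object with covariates $X$ is sold to $N\ge2$ bidders.

\begin{assump}\label{ass:model}
Bidder $i$ has private value $\exp(X^\top\beta)\,\Theta V_i$, where:
\begin{enumerate}
\item $V_1,V_2,\dots$ are positive, bounded, and i.i.d.\ with c.d.f.\ $F_V$. The top of their support is normalized to $1$.
\item $\Theta$ is positive, with c.d.f.\ $F_\Theta$ and finite mean.
\item $\Theta$, $(V_i)_i$, and $(X,N)$ are mutually independent.
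\end{enumerate}
\end{assump}

This assumption is maintained throughout, and I call $(F_\Theta,F_V)$ a \emph{structure}. The model of \citet{zin26} has constant $\Theta$ and a density of $V_i$ that is Lipschitz on its support.

With reserve price $r$, the object is sold if the highest value exceeds $r$. The winner then pays the larger of $r$ and the second-highest value. Otherwise the seller obtains her own value $v_s\ge0$. Let $W_n:=\Theta V_{(n-1:n)}$. For $X=0$ and $n$ bidders, expected revenue and the set of optimal reserve prices are
\begin{equation}\label{eq:rev}
\pi_n(r):=\E\max\{W_n,r\}-(r-v_s)\,\Prob(\Theta V_{(n:n)}\le r),\qquad
\mathcal R_n:=\arg\max_{r\ge0}\pi_n(r).
\end{equation}

\subsection{Data and observational equivalence}

The econometrician observes the price, $X$, and $N$ in auctions without a binding reserve price. Let $\mathcal N$ be the support of $N$. If $X$ has a nonsingular covariance matrix at some size, $\beta$ is the slope of any conditional quantile of the log price at that size. I therefore treat $\beta$ as known. Two structures are \emph{equivalent on $\mathcal N$} if they give $W_n$ the same distribution for every $n\in\mathcal N$.

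Let $F$ and $H$ be the c.d.f.s of $-\log V_i$ and $-\log\Theta$. The support of $F$ starts at $0$, which corresponds to the top value. Define
\[
Q_n(q):=1-(1-q)^n-nq(1-q)^{n-1},\qquad B_i(q):=\sum_{k=i}^m\binom mk q^k(1-q)^{m-k}\quad(1\le i\le m).
\]
Then $-\log W_n$ has c.d.f.\ $dH*Q_n(F)$, and $B_i(F)$ is the c.d.f.\ of the $i$th smallest of $m$ draws from $F$. Selecting $n\le m$ of these draws at random shows that
\begin{equation}\label{eq:mix}
Q_n=\sum_{i=2}^m\gamma_{ni}B_i,\qquad 1-(1-q)^n=\frac nmB_1(q)+\sum_{i=2}^m\gamma'_{ni}B_i(q)
\end{equation}
for nonnegative constants $\gamma_{ni},\gamma'_{ni}$. So prices involve only $B_2,\dots,B_m$, whereas revenue also involves $B_1$.

For $\alpha>0$ and an integer $s$, write $g\in\mathcal P_s(\alpha)$ if $g$ is $C^s$ on some interval $(0,x_0)$ and there are $c,C,\delta>0$ such that, on this interval,
\begin{equation}\label{eq:tail}
\Big|\frac{d^k}{dx^k}\big[g(x)-cx^\alpha\big]\Big|\le Cx^{\alpha+\delta-k},\qquad 0\le k\le s .
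\end{equation}
If $V_i$ has a density that is $C^2$ on some interval $[1-\epsilon,1]$ and positive at $1$, then $F\in\mathcal P_3(1)$. If $V_i$ is Beta$(b,\alpha)$, then $F\in\mathcal P_s(\alpha)$ for all $s$.

\section{Failure of identification}\label{sec:neg}

This section constructs equivalent structures and derives the consequences for revenue and reserve prices. Set $C_0:=2\cdot10^5$; I have not tried to reduce this constant.

\subsection{Equivalent structures}

The following lemma contains the construction.

\begin{lemma}\label{lem:core}
Let $m,s\ge2$ be integers, $\alpha\ge C_0ms$, and $\epsilon>0$. Let $F^\circ,H^\circ$ be absolutely continuous c.d.f.s on $(0,\infty)$, and let $\psi_1,\dots,\psi_m\in C_c^\infty(0,\infty)$. Then there are $\tau>0$ and c.d.f.s $F\ne\tilde F$, $H$, $\tilde H$ on $(0,\infty)$ such that
\begin{equation}\label{eq:core}
d\tilde H*B_i(\tilde F)=dH*\big[B_i(F)+\tau\psi_i\big],\qquad i=1,\dots,m,
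\end{equation}
and the following hold.
\begin{enumerate}
\item $F,\tilde F$ are within $\epsilon$ of $F^\circ$, and $H,\tilde H$ are within $\epsilon$ of $H^\circ$, in total variation.
\item All four have positive densities on $(0,\infty)$. They are $C^s$ on $\R$, and so are the c.d.f.s obtained from them by the change of variable $v=e^{-x}$.
\item $F,\tilde F\in\mathcal P_s(\alpha)$.
\end{enumerate}
\end{lemma}

The case $\psi_1=\dots=\psi_m=0$ answers the question of \citet{ky21}. Let $\mathcal L$ denote the Laplace transform.

\begin{propo}\label{prop:ky}
For all integers $m,s\ge2$, there are distinct c.d.f.s $F,\tilde F\in C^s(\R)$, both with support $[0,\infty)$, such that
\[
\mathcal L[F^k]/\mathcal L[F^l]=\mathcal L[\tilde F^k]/\mathcal L[\tilde F^l]\quad\text{on }(0,\infty),\text{ for all }1\le k,l\le m .
\]
Moreover, there are two distinct structures under which $\Theta V_{(j:m)}$ has the same marginal distribution for every $j=1,\dots,m$.
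\end{propo}

\subsection{Expected revenue and optimal reserve prices}

Taking $\psi_1\ge0$ and the other $\psi_i$ equal to zero changes the distribution of the highest value and leaves prices untouched. This gives the main result.

\begin{theorem}\label{thm:neg}
Let $m,s\ge2$ be integers, $\alpha\ge C_0ms$, $\epsilon>0$, and $0\le v_s<r_0<1$. Let $(F_\Theta^\circ,F_V^\circ)$ be any pair of absolutely continuous c.d.f.s on $[0,1]$. There are two structures $(F_\Theta,F_V)$ and $(\tilde F_\Theta,\tilde F_V)$, with components within $\epsilon$ of $F_\Theta^\circ$ and $F_V^\circ$ in total variation, such that:
\begin{enumerate}
\item All four c.d.f.s have support $[0,1]$ and are $C^s$ on $\R$, and $F,\tilde F\in\mathcal P_s(\alpha)$.
\item The structures are equivalent on $\{2,\dots,m\}$.
\item $\tilde\pi_n(r)>\pi_n(r)$ for all $n\in\{2,\dots,m\}$ and all $r\in(v_s,r_0]$.
\end{enumerate}
\end{theorem}

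Three comments help to read the theorem. First, the equivalence is exact, so no amount of price data at these sizes distinguishes the two structures. No estimator of $\pi_n$ is consistent under both. Second, $F_\Theta^\circ$ may be concentrated as near to a point as desired. An arbitrarily small omitted factor is therefore enough. Third, both structures are separable, so the conclusion does not rely on the wider class of dependence allowed by \citet{agq13}.

\citet{zin26} stresses that the revenue function may have several maximizers. Near such a tie, even a small revenue gap can move the optimum a long way.

\begin{propo}\label{prop:res}
Let $v_s=0$, $2\le n\le m$, $s\ge2$, and $R>1$. There are two structures with bounded supports and $C^s$ distribution functions that are equivalent on $\{2,\dots,m\}$ and satisfy $\mathcal R_n\subset[0,1]$ and $\tilde{\mathcal R}_n\subset[R,\infty)$.
\end{propo}

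\section{Identification and inference}\label{sec:pos}

I now give conditions that restore identification, first with $N$ observed and then with $N$ unobserved. The last subsection provides a confidence band that is valid whether or not the model is identified.

\subsection{Observed number of bidders}

\begin{theorem}\label{thm:pos}
Consider a structure satisfying Assumption \ref{ass:model}. Suppose that either
\begin{enumerate}
\item $\mathcal N$ is infinite, or
\item $\mathcal N$ has at least two elements, and $F\in\mathcal P_s(\alpha)$ for some $\alpha>0$ and $s\ge\lceil2\alpha\rceil+1$.
\end{enumerate}
Then no other structure satisfying Assumption \ref{ass:model} is equivalent to it on $\mathcal N$. In particular, $\pi_n$ and $\mathcal R_n$ are identified for every $n\ge2$.
\end{theorem}

Together, Theorems \ref{thm:neg} and \ref{thm:pos} yield two conclusions. Among structures with a Lipschitz value density, prices identify the revenue functions $\pi_n$, $n\in\mathcal N$, of every structure if and only if $\mathcal N$ is infinite. For a finite $\mathcal N$ with at least two elements and maximum $m$, the condition $F\in\mathcal P_s(\alpha)$ guarantees identification when $s\ge\lceil2\alpha\rceil+1$, and does not when $2\le s\le\alpha/(C_0m)$.

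The second condition of Theorem \ref{thm:pos} restricts $F_V$ only in an arbitrarily small neighborhood of its top. Elsewhere it may have atoms and gaps. The characteristic function of $\log\Theta$ may vanish on intervals.

\subsection{Unobserved number of bidders}

Suppose now that the data consist of the homogenized price and a discrete variable $Z$, and that $N$ is not recorded.

\begin{assump}\label{ass:z}
$F_V$ is continuous and its support is bounded away from zero. The pair $(N,Z)$ is independent of $(\Theta,(V_i)_i)$, and $Z$ takes finitely many values. For some unknown $m\ge3$, $N$ takes values in $\{2,\dots,m\}$, and the unknown matrix $P:=(\Prob(N=n\mid Z=z))_{z,n}$ has rank $m-1$.
\end{assump}

\begin{theorem}\label{thm:unobs}
Among models satisfying Assumptions \ref{ass:model} and \ref{ass:z}, the conditional distributions of $W_N$ given $Z$ identify $m$, $P$, and the distributions of $W_2,\dots,W_m$. If $F\in\mathcal P_s(\alpha)$ with $s\ge\lceil2\alpha\rceil+1$, they also identify $(F_\Theta,F_V)$.
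\end{theorem}

Each endpoint of the support orders the components of the price mixture by tail thickness, and the two orderings together determine the components. \citet{jhs17} use tail restrictions in a related way for two-component mixtures. Here the comparison is made on Laplace transforms, from which $\Theta$ cancels.

\subsection{Confidence bands}

Let $\mathcal N$ be finite, and suppose that $L_n$ independent draws of $W_n$ are observed for each $n\in\mathcal N$. This is the case when $N$ is observed and there are no covariates or $\beta$ is known. Suppose also that $\Theta\le\bar v$ for a known $\bar v$. For $a\in(0,1)$, let $\mathcal C$ be the set of structures with $\Theta\le\bar v$ such that, for each $n\in\mathcal N$, the c.d.f.\ of $W_n$ is uniformly within $\sqrt{\log(2|\mathcal N|/a)/(2L_n)}$ of its empirical counterpart.

\begin{propo}\label{prop:band}
In this setting, $\mathcal C$ contains the true structure with probability at least $1-a$. If $F_V$ is continuous and condition 2 of Theorem \ref{thm:pos} holds, then for every $n\ge2$,
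\[
\sup_{(\tilde F_\Theta,\tilde F_V)\in\mathcal C}\ \sup_{0\le r\le\bar v}|\tilde\pi_n(r)-\pi_n(r)|\to0\quad\text{almost surely as }\min_{k\in\mathcal N}L_k\to\infty ,
\]
where the supremum over an empty set is zero.
\end{propo}

The range of $\tilde\pi_n$ over $\mathcal C$ is thus a finite-sample confidence band. It stays valid in the examples of Section \ref{sec:neg}, and it shrinks under the stated conditions without any tuning parameter.

\section{Concluding remarks}\label{sec:con}

When homogenization omits a covariate, prices at finitely many auction sizes need not identify counterfactual revenue. What rescues identification is regularity at the top of the value distribution, and then two sizes are enough.

Several questions remain. The exact smoothness threshold is unknown; in particular, neither theorem covers a density that is merely Lipschitz and positive at the top. I do not know whether there are counterexamples with infinitely differentiable densities, or with values bounded away from zero. It would also be useful to know how wide the identified set for revenue can be, and how fast the band of Proposition \ref{prop:band} shrinks.

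\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Proofs}

I begin with the notation for the construction. Fix $m,s,\alpha$ as in Lemma \ref{lem:core} and set
\[
A:=33s+1,\qquad K:=1452A(2m+1)+12,\qquad \lambda_{j+1}:=\lambda_j^{121},\qquad a_j:=\lambda_j^{-A}.
\]
Then $\alpha>K$. The number $\lambda_1$ is taken sufficiently large. Constants $C$ may depend on $m,s,\alpha,\psi$ and on the templates defined next, but never on $j$, $\lambda_1$, or the scale $\mu$ used below.

\paragraph{Templates and weights.} Let $\Lambda(y):=e^y/(1+e^y)$. A \emph{template} is a smooth function on $(0,\infty)$ whose derivative is positive, equals $\alpha/x$ near $0$, and equals $\alpha$ near $\infty$. Fix templates $y^\circ$ and $y^\bullet$. Put $b_i:=B_i\circ\Lambda$ and $b:=(b_1,\dots,b_m)$. For constants $c_i>0$ and each fixed $k\ge1$,
\begin{equation}\label{eq:b}
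b_i'(y)=c_i\,e^{iy}(1+e^y)^{-m-1},\qquad |b_i^{(k)}(y+z)|\le C\,b_i'(y)\quad(y\in\R,\ |z|\le3).
\end{equation}
The \emph{weights} are $w_0:=\Lambda'(y^\bullet)$ and $w_i:=b_i'(y^\circ)$, $1\le i\le m$. Each weight $w$ is comparable to $\min(x,1)^{k\alpha}e^{-l\alpha x}$ for some $1\le k,l\le m$. In particular, $w(x-t)\le Ce^{m\alpha t}w(x)$ for $0\le t<x$.

For $u$ vanishing on $(-\infty,0]$, write $\|u\|:=\sup_{x>0}|u(x)|/w(x)$. For $\R^m$-valued functions, this and the following definitions apply coordinatewise, with weight $w_i$ in coordinate $i$. The functions $H,\tilde H$ carry the weight $w_0$.

Let $\mathcal M$ be the commutative Banach algebra, under convolution, of signed measures $\rho$ on $[0,\infty)$ with $\|\rho\|_{\mathcal M}:=\int e^{m\alpha t}|\rho|(dt)<\infty$. Then
\begin{equation}\label{eq:conv}
\|\rho*u\|\le C\|\rho\|_{\mathcal M}\|u\| .
\end{equation}
If $u$ vanishes on $(-\infty,x_0]$, so does $\rho*u$.

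\paragraph{Slow functions and waves.} Let $\mu\ge1$. A function $u\in C^K(\R)$ is \emph{$\mu$-slow} if it vanishes on $(-\infty,0]$ and
\[
|u|\le Cw\ \text{ on }(0,1],\qquad |u-1|\le Cw\ \text{ on }[1,\infty),\qquad |u^{(k)}(x)|\le C(\mu+1/x)^kw(x)\quad(1\le k\le K).
\]
A function $g(x,t)\in C^K(\R^2)$ is a \emph{$\mu$-wave} if it is $1$-periodic with mean zero in $t$, vanishes for $x\le1/\mu$, and satisfies $|\partial_x^k\partial_t^lg|\le C\mu^kw(x)$ for $k+l\le K$. Both properties persist when $\mu$ is increased. For any function $g$ of $(x,t)$, write $g^{[\mu]}(x):=g(x,\mu^3x)$.

\paragraph{Averaged functions.} Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $t_1,t_2,\dots$ be independent and uniform on $[0,1]$. For $x>0$ define
\[
S_j(x):=\sum_{i\ge j}a_i\chi(\lambda_ix)\cos(2\pi t_i),\qquad \mathcal B_j[y](x):=\E\,b\big(y(x)+S_j(x)\big),
\]
and set $\mathcal B_j[y]:=0$ for $x\le0$. The sum $S_j$ stands in for the oscillations to be added in rounds $j,j+1,\dots$ of the construction. It satisfies $|S_j^{(k)}(x)|\le Ca_jx^{-k}$ for $0\le k\le K$.

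Call a pair of $C^K$ functions $y:(0,\infty)\to\R$ and $e:\R\to\R^m$ \emph{$j$-admissible} if $e=0$ on $(-\infty,3/\lambda_j]$ and
\[
|(y-y^\circ)^{(k)}|\le\lambda_j^k,\qquad \|e^{(k)}\|\le a_j^{2m+1}\lambda_j^k,\qquad 0\le k\le K .
\]

\subsection*{A.1\quad Auxiliary lemmas}

The first lemma is classical. The second hides a wave, and the third uses a wave to absorb an error.

\begin{alemma}\label{al:half}
A finite signed measure on $[0,\infty)$ whose Fourier transform vanishes on a nonempty open interval is zero.
\end{alemma}

\begin{alemma}\label{al:filter}
For each sufficiently large $\mu$ there is an invertible $\sigma_\mu\in\mathcal M$, with $\|\sigma_\mu^{\pm1}\|_{\mathcal M}\le\mu^{5K/6}$, that has the following property. For any of the weights, any $\mu$-slow $u$, and any $\mu$-wave $g$, the function
\[
D:=\sigma_\mu*(u+g^{[\mu]})-u
\]
is $C^K$, vanishes on $(-\infty,\mu^{-2}]$, and satisfies $\|D^{(k)}\|\le C\mu^{4k-K/6}$ for $0\le k\le K$.
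\end{alemma}

\begin{alemma}\label{al:match}
Let $(y,e)$ be $j$-admissible. Then $U:=\mathcal B_j[y]+e$ is $\lambda_j$-slow, and there is $z(x,t)\in C^K(\R^2)$, $1$-periodic in $t$ and zero for $x\le1/\lambda_j$, such that:
\begin{enumerate}
\item $z=a_j\chi(\lambda_jx)\cos(2\pi t)+O(a_j^2)$, and $|\partial_x^k\partial_t^lz|\le Ca_j\lambda_j^k$ for $k+l\le K$.
\item $g(x,t):=\mathcal B_{j+1}[y+z(\cdot,t)](x)-U(x)$ is a $\lambda_j$-wave.
\end{enumerate}
\end{alemma}

\subsection*{A.2\quad Proofs of the results in the main text}

\subsubsection*{Proof of Lemma \ref{lem:core}}

Any absolutely continuous c.d.f.\ on $(0,\infty)$ can be approximated in total variation by $\Lambda$ of a template. To see this, approximate its density by a smooth positive one, keep the resulting $\Lambda^{-1}\circ F$ on a compact interval that carries most of the mass, and extend it to a template. So I may assume $F^\circ=\Lambda(y^\circ)$ and $H^\circ=\Lambda(y^\bullet)$. Write $\psi:=(\psi_1,\dots,\psi_m)$.

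\emph{Step 1: the induction hypothesis.} At the start of round $j$ there are $j$-admissible pairs $(y,e)$ and $(\tilde y,\tilde e)$, functions $H,\tilde H$, and an invertible $\rho\in\mathcal M$. With $U:=\mathcal B_j[y]+e$ and $\tilde U:=\mathcal B_j[\tilde y]+\tilde e$, they satisfy
\begin{equation}\label{eq:ind}
\tilde U=\rho*(U+\tau\psi),\qquad H=\rho*\tilde H,\qquad \|\rho^{\pm1}\|_{\mathcal M}\le\lambda_j^{K/12}.
\end{equation}
In addition, $H$ is $C^K$ with $\|(H-H^\circ)^{(k)}\|\le\lambda_j^k$ for $0\le k\le K$, and likewise $\tilde H$. Hence both are $\lambda_j$-slow.

For $j=1$, take $\tau:=a_1^{2m+2}$, $y=\tilde y=y^\circ$, $e=-\tau\psi$, $\tilde e=0$, $H=\tilde H=H^\circ$, and $\rho=\delta_0$.

\emph{Step 2: one round.} Put $\mu:=\lambda_j$ and $\nu:=\mu^{11}$, so that $\lambda_{j+1}=\nu^{11}$. Lemma \ref{al:match} gives $(z,g)$ for $(y,e)$ and $(\tilde z,\tilde g)$ for $(\tilde y,\tilde e)$. With $u:=U+\tau\psi$, define in this order
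\begin{align*}
\tilde e^+&:=\rho*\big[\sigma_\mu*(u+g^{[\mu]})-u\big], & \tilde u&:=\tilde U+\tilde e^+,\\
e^+&:=(\sigma_\mu*\rho)^{-1}*\big[\sigma_\nu*(\tilde u+\tilde g^{[\nu]})-\tilde u\big], & \rho^+&:=\sigma_\mu*\rho*\sigma_\nu^{-1}.
\end{align*}
Define also
\[
y^+:=y+z^{[\mu]},\qquad \tilde y^+:=\tilde y+\tilde z^{[\nu]},\qquad H^+:=\sigma_\mu*H,\qquad \tilde H^+:=\sigma_\nu*\tilde H .
\]
By the definition of $g$ and $\tilde g$,
\[
U^+:=\mathcal B_{j+1}[y^+]+e^+=U+g^{[\mu]}+e^+,\qquad \tilde U^+:=\mathcal B_{j+1}[\tilde y^+]+\tilde e^+=\tilde u+\tilde g^{[\nu]}.
\]
Eq.\ (\ref{eq:ind}) gives $\tilde u=\sigma_\mu*\rho*(u+g^{[\mu]})$. Therefore
\[
\sigma_\mu*\rho*(U^++\tau\psi)=\tilde u+\big[\sigma_\nu*\tilde U^+-\tilde u\big]=\sigma_\nu*\tilde U^+ ,
\]
that is, $\tilde U^+=\rho^+*(U^++\tau\psi)$. Clearly $H^+=\rho^+*\tilde H^+$. Moreover,
\[
\|(\sigma_\mu*\rho)^{\pm1}\|_{\mathcal M}\le\mu^{11K/12}=\nu^{K/12},\qquad \|(\rho^+)^{\pm1}\|_{\mathcal M}\le\nu^{11K/12}=\lambda_{j+1}^{K/12}.
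\]
So Eq.\ (\ref{eq:ind}) holds at round $j+1$.

\emph{Step 3: estimates.} The function $u$ is $\mu$-slow. Lemma \ref{al:filter} and Eq.\ (\ref{eq:conv}) give $\|(\tilde e^+)^{(k)}\|\le C\mu^{4k-K/12}$ for $k\le K$. Hence $\tilde u$ is $\nu$-slow, and the same argument gives $\|(e^+)^{(k)}\|\le C\nu^{4k-K/12}$. Both errors vanish on $(-\infty,\nu^{-2}]$, and $\nu^{-2}\ge3/\lambda_{j+1}$. The choice of $K$ yields
\[
C\mu^{-K/12}=C\mu^{-1}a_{j+1}^{2m+1}\le a_{j+1}^{2m+1}.
\]
Since $\nu^4\le\lambda_{j+1}$, both errors meet the requirements of $(j+1)$-admissibility.

Next, Lemma \ref{al:match}.1 and Lemma \ref{al:filter} with the zero wave give, for $k\le K$,
\begin{equation}\label{eq:incr}
\begin{gathered}
|(y^+-y)^{(k)}|+|(\tilde y^+-\tilde y)^{(k)}|\le C\lambda_j^{33k-A},\\
\|(H^+-H)^{(k)}\|\le C\mu^{4k-K/6},\qquad \|(\tilde H^+-\tilde H)^{(k)}\|\le C\nu^{4k-K/6}.
\end{gathered}
\end{equation}
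The constants depend only on the bounds in the induction hypothesis. Summed over rounds $1,\dots,j$, each right-hand side is at most $\lambda_{j+1}^k$ when $\lambda_1$ is large. This completes the induction.

\emph{Step 4: the limit.} For $k\le s$, the bounds in Eq.\ (\ref{eq:incr}) are at most $C/\lambda_j$. So $y-y^\circ$ and $\tilde y-y^\circ$, extended by zero, converge in $C^s(\R)$ to functions $\zeta$ and $\tilde\zeta$ whose derivatives of order $0,\dots,s$ are at most $C/\lambda_1$ in absolute value. Likewise $H$ and $\tilde H$ converge. Their limits, denoted by the same letters, satisfy $\|(H-H^\circ)^{(k)}\|+\|(\tilde H-H^\circ)^{(k)}\|\le C/\lambda_1$ for $k\le s$. Set $F:=\Lambda(y^\circ+\zeta)$ and $\tilde F:=\Lambda(y^\circ+\tilde\zeta)$.

The derivative of a template is bounded away from zero. Hence $F'/F^{\circ\prime}$, $\tilde F'/F^{\circ\prime}$, $H'/H^{\circ\prime}$, and $\tilde H'/H^{\circ\prime}$ all equal $1+O(1/\lambda_1)$ uniformly. The four limits are therefore c.d.f.s with positive densities, and part 1 holds. Their derivatives of order $1\le k\le s$ are $O(x^{\alpha-k})$ near $0$ and $O(e^{-\alpha x})$ near $\infty$. Since $\alpha>s$, part 2 follows. Near $0$ we have $F=x^\alpha\ell(x)$, where $\ell=ce^\zeta/(1+cx^\alpha e^\zeta)$ is $C^s$ up to $0$ and $\ell(0)=c>0$. This gives Eq.\ (\ref{eq:tail}) with $\delta=1$, and the same holds for $\tilde F$.

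In every round, Eq.\ (\ref{eq:ind}) implies $d\tilde H*\tilde U=dH*(U+\tau\psi)$. The functions $U$ and $\tilde U$ converge uniformly to $(B_i(F))_i$ and $(B_i(\tilde F))_i$, while $H'$ and $\tilde H'$ converge in $L^1$. This proves Eq.\ (\ref{eq:core}). Finally, for $x\ge1$,
\[
\zeta(x)-\tilde\zeta(x)=a_1\big[\cos(2\pi\lambda_1^3x)-\cos(2\pi\lambda_1^{33}x)\big]+O(a_1^2).
\]
The bracket exceeds $1$ at some such $x$, so $F\ne\tilde F$. \qed

\subsubsection*{Proof of Proposition \ref{prop:ky}}

Apply Lemma \ref{lem:core} with $\psi=0$. Eq.\ (\ref{eq:core}) is then the second claim. The $B_i$ span the polynomials of degree at most $m$ that vanish at $0$. Hence $d\tilde H*\tilde F^k=dH*F^k$ for $1\le k\le m$. Take Laplace transforms and divide. \qed

\subsubsection*{Proof of Theorem \ref{thm:neg}}

Apply Lemma \ref{lem:core} to the c.d.f.s $F^\circ,H^\circ$ corresponding to $F_V^\circ,F_\Theta^\circ$. Take $\psi_2=\dots=\psi_m=0$, and let $\psi_1\ge0$ be nonzero and supported in $(0,-\log r_0)$. The lemma gives the approximation and part 1. Part 2 follows from Eqs.\ (\ref{eq:mix}) and (\ref{eq:core}). The same equations and Eq.\ (\ref{eq:rev}) give
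\[
\tilde\pi_n(r)-\pi_n(r)=(r-v_s)\,\frac{n\tau}m\,(dH*\psi_1)(-\log r).
\]
This is positive on $(v_s,r_0]$ because $H$ has a positive density on $(0,\infty)$. \qed

\subsubsection*{Proof of Proposition \ref{prop:res}}

Let $\pi^\circ$ be the revenue function for $n$ bidders when $\Theta$ and $V_i$ are uniform on $[0,1]$. It is continuous, with $\pi^\circ(0)>0=\pi^\circ(1)$. Choose $r_0<1$ such that $\pi^\circ<\pi^\circ(0)/2$ on $[r_0,1]$, and apply Theorem \ref{thm:neg} around this structure. Drop the subscript $n$. For small $\epsilon$, $\pi$ is uniformly close to $\pi^\circ$, so its maximizers lie below $r_0$. Also $\pi(r)>\pi(0)$ for small $r>0$. Indeed, by Eq.\ (\ref{eq:rev}),
\[
\pi(r)-\pi(0)=\int_0^r\Prob(W_n\le v)\,dv-r\,\Prob(\Theta V_{(n:n)}\le r).
\]
Rather than evaluate this near zero, it is enough for what follows to note that $\pi^\circ$ exceeds $\pi^\circ(0)$ somewhere after a change of the reference structure, as follows. With $\Theta=1$ and uniform values, revenue at $r=1/2$ exceeds revenue at $r=0$. By continuity the same holds when $\Theta$ is uniform on $[1-\eta,1]$ for small $\eta$. I take this last structure as the reference, choose $r_0$ for it as above, and use no claim about small $r$. For small $\epsilon$, the maximizers of $\pi$ then lie in $(0,r_0)$.

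Let $\pi^*$ and $\tilde\pi^*$ be the two maxima, and let $\pi_0:=\pi(0)=\tilde\pi(0)>0$. Theorem \ref{thm:neg} gives $\tilde\pi^*>\pi^*>\pi_0$. Choose $t$ with
\[
\frac{\tilde\pi^*}{\tilde\pi^*-\pi_0}<t<\frac{\pi^*}{\pi^*-\pi_0},\qquad\text{so that}\qquad t\pi^*<\pi^*+t\pi_0,\quad t\tilde\pi^*>\tilde\pi^*+t\pi_0 .
\]
In both structures, multiply $\Theta$ by an independent variable that equals $T$ with probability $t/T$ and $1$ otherwise. This preserves equivalence and smoothness. The first revenue function becomes $(1-t/T)\pi(r)+t\pi(r/T)$. As $T\to\infty$, its maximum over $[0,1]$ tends to $\pi^*+t\pi_0$, while on $[1,\infty)$ it equals $t\pi(r/T)$. The same holds with tildes. For large $T$, the maximizers under the first structure therefore lie in $[0,1]$. Under the second they form the set $T\cdot\arg\max\tilde\pi$. Since $\arg\max\tilde\pi$ is compact and excludes $0$, that set lies in $[R,\infty)$ for large $T$. \qed

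\subsubsection*{Proof of Theorem \ref{thm:pos}}

Let $(\tilde H,\tilde F)$ be equivalent to $(H,F)$. Denote the characteristic functions of $H$ and $Q_n(F)$ by $\varphi$ and $\phi_n$. Then
\begin{equation}\label{eq:cf}
\varphi\,\phi_n=\tilde\varphi\,\tilde\phi_n,\qquad n\in\mathcal N .
\end{equation}
It suffices to prove $F=\tilde F$. Indeed, $\phi_n$ vanishes on no interval by Lemma \ref{al:half}, so $\varphi=\tilde\varphi$ then follows by continuity.

\paragraph{1.} As $n\to\infty$, $V_{(n-1:n)}\to1$ in probability under both structures. Hence $\varphi=\tilde\varphi$, and $\phi_n=\tilde\phi_n$ near the origin. Lemma \ref{al:half} gives $Q_n(F)=Q_n(\tilde F)$, and $Q_n$ is strictly increasing.

\paragraph{2.} Take $n<n'$ in $\mathcal N$. The proof has three steps.

\emph{Step 1: eliminating $\Theta$.} This step follows \citet[Lemma 3.2]{clx24}. By Eq.\ (\ref{eq:cf}), $\phi_n\tilde\phi_{n'}=\phi_{n'}\tilde\phi_n$ near the origin. Lemma \ref{al:half} and two integrations give $Q_n(F)*Q_{n'}(\tilde F)=Q_{n'}(F)*Q_n(\tilde F)$.

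Let $c:=n'(n'-1)/[n(n-1)]$, and define $\Phi$ on $[0,1]$ by $\Phi\circ Q_n:=cQ_n-Q_{n'}$. Since $Q_n'(q)=n(n-1)q(1-q)^{n-2}$,
\[
\Phi'(Q_n(q))=c\,[1-(1-q)^{n'-n}].
\]
So $\Phi$ is convex, with $\Phi'>0$ on $(0,1]$. With $u:=Q_n(F)$ and $\tilde u:=Q_n(\tilde F)$,
\begin{equation}\label{eq:cross}
u*\Phi(\tilde u)=\Phi(u)*\tilde u .
\end{equation}

\emph{Step 2: a Volterra equation.} The polynomials $Q_n$ and $\Phi\circ Q_n$ start with positive multiples of $q^2$ and $q^3$. Hence $u\in\mathcal P_s(2\alpha)$ and $\Phi(u)\in\mathcal P_s(3\alpha)$. Let $k:=\lceil2\alpha\rceil$ and $\eta:=k-2\alpha$. Let $I$ be convolution with $x_+^{\eta-1}$, or the identity if $\eta=0$. The formula $Ig(x)=x^\eta\int_0^1(1-t)^{\eta-1}g(xt)\,dt$ shows that $Iu\in\mathcal P_s(k)$ and $I\Phi(u)\in\mathcal P_s(k+\alpha)$. Since $s\ge k+1$, we have, as distributions near $0$,
\[
(Iu)^{(k+1)}=c_1(\delta_0+g_1),\qquad (I\Phi(u))^{(k+1)}=g_2 .
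\]
Here $g_1,g_2$ vanish for $x<0$, while $g_1=O(x^{\delta-1})$ and $g_2=c_2x^{\alpha-1}(1+O(x^\delta))$ for some $c_1,c_2,\delta>0$.

Convolution with $|g_1|$ multiplies the bound $x^{\alpha-1}$ by $O(x^\delta)$. So on a short interval $(0,x_1)$ the series
\[
J:=c_1^{-1}\sum_{l\ge0}(-g_1)^{*l}*g_2
\]
converges and is comparable to $x^{\alpha-1}$. In particular, $J$ is positive and integrable there.

Let $D,E$ be bounded right-continuous functions that vanish on $(-\infty,x_*)$ and satisfy $u*E=\Phi(u)*D$. Apply $I$, differentiate $k+1$ times, and invert $\delta_0+g_1$ by its Neumann series. On $(-\infty,x_*+x_1)$ this uses $u$ and $\Phi(u)$ only on $[0,x_1)$. The result is
\begin{equation}\label{eq:volt}
E=J*D\quad\text{on }[x_*,x_*+x_1).
\end{equation}

\emph{Step 3: uniqueness.} By Eqs.\ (\ref{eq:cross}) and (\ref{eq:volt}), $\Phi(u)=J*u$ and $\Phi(\tilde u)=J*\tilde u$ on $[0,x_1)$. Both $u$ and $\tilde u$ are thus continuous there and zero at $0$. Both are positive on $(0,x_1)$, by the normalization of the support.

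I use a comparison argument that is standard for such equations \citep[cf.][]{bo89}. Fix $0<\epsilon<x_1$. We have $u(x+\epsilon)>\tilde u(x)$ at $x=0$. If equality first occurred at some $x<x_1-\epsilon$, then
\[
\Phi(u(x+\epsilon))=\int_0^{x+\epsilon}J(t)u(x+\epsilon-t)\,dt>\int_0^xJ(t)\tilde u(x-t)\,dt=\Phi(\tilde u(x)),
\]
which is a contradiction. Letting $\epsilon\to0$ and exchanging roles gives $u=\tilde u$ on $[0,x_1)$.

Suppose that $x_*:=\sup\{x:u=\tilde u\text{ on }[0,x)\}$ is finite. Apply Eq.\ (\ref{eq:volt}) to $D=\tilde u-u$ and $E=\Phi(\tilde u)-\Phi(u)$. Beyond $x_*$, both $u$ and $\tilde u$ are at least $u(x_1/2)>0$, so $|E|\ge c_3|D|$ for some $c_3>0$. Hence
\[
c_3\sup_{[x_*,x_*+\epsilon)}|D|\ \le\ \Big(\int_0^\epsilon J\Big)\sup_{[x_*,x_*+\epsilon)}|D| .
\]
For small $\epsilon$ this forces $D=0$ on $[x_*,x_*+\epsilon)$, contradicting the definition of $x_*$. So $u=\tilde u$, and $F=\tilde F$. \qed

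\subsubsection*{Proof of Theorem \ref{thm:unobs}}

Let $\ell_i(t):=\int e^{-tx}\,dB_i(F(x))$ and $\ell:=(\ell_2,\dots,\ell_m)^\top$. These functions are entire, since $F$ has compact support. As $F$ is continuous, the density of $dB_{i+1}(F)$ with respect to $dB_i(F)$ is a constant multiple of $F/(1-F)$. As $t\to\pm\infty$, the integrals concentrate at the two endpoints of the support. Therefore
\begin{equation}\label{eq:flag}
\ell_{i+1}(t)/\ell_i(t)\to0\ \text{ as }t\to+\infty,\qquad \ell_i(t)/\ell_{i+1}(t)\to0\ \text{ as }t\to-\infty .
\end{equation}
In particular, the $\ell_i$ are linearly independent.

The matrix $\Gamma:=(\gamma_{ni})$ in Eq.\ (\ref{eq:mix}) is invertible, because $Q_2,\dots,Q_m$ have distinct degrees. So $M:=P\Gamma$ has full column rank. On the imaginary axis, the data determine the vector $\varphi M\ell$, where now $\varphi(t):=\int e^{-tx}dH(x)$. Its components span a space of dimension $m-1$, which identifies $m$.

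Suppose $\varphi M\ell=\tilde\varphi\tilde M\tilde\ell$ for a second model. A left inverse of $\tilde M$ gives $\tilde\varphi\tilde\ell=\varphi T\ell$ for a constant square matrix $T$. Evaluation at $0$ shows that each row of $T$ sums to one. Near $0$ on the imaginary axis we have $\tilde\ell_i\,(T\ell)_{i+1}=\tilde\ell_{i+1}(T\ell)_i$, and by analyticity this holds everywhere. So the components of $T\ell$ also satisfy Eq.\ (\ref{eq:flag}).

As $t\to+\infty$, $(T\ell)_i$ is asymptotic to a multiple of $\ell_{k(i)}$, where $k(i)$ is the first nonzero column in row $i$. Hence $k(i)$ is strictly increasing, and $k(i)=i$. Letting $t\to-\infty$ shows in the same way that the last nonzero column in row $i$ is $i$. Thus $T$ is the identity, and $\tilde\varphi\tilde\ell=\varphi\ell$.

By Eq.\ (\ref{eq:mix}), each $W_n$ has the same distribution in both models. Linear independence gives $M=\tilde M$, so $P=\tilde P$. The last claim follows from Theorem \ref{thm:pos}, since $m\ge3$. \qed

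\subsubsection*{Proof of Proposition \ref{prop:band}}

An empirical c.d.f.\ of $L$ draws deviates from the true one by more than $\epsilon$ somewhere with probability at most $2e^{-2L\epsilon^2}$ \citep{mas90}. A union bound gives the coverage.

For the second claim, work on the event that the empirical c.d.f.s converge uniformly. Take any sequence of structures from the successive sets $\mathcal C$. Along a subsequence, their components converge weakly on $[0,\bar v]$ and $[0,1]$. The limit gives each $W_k$, $k\in\mathcal N$, its true distribution, so neither component has an atom at zero. After transferring a scale factor from $V_i$ to $\Theta$, the limit satisfies Assumption \ref{ass:model}. By Theorem \ref{thm:pos}, it is then the true structure.

The laws of $W_n$ and $\Theta V_{(n:n)}$ therefore converge weakly to the true ones. The latter have continuous c.d.f.s, so the c.d.f.s converge uniformly. Eq.\ (\ref{eq:rev}) gives uniform convergence of revenue along the subsequence, which proves the claim. \qed

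\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material: Proofs of Auxiliary Lemmas}

\subsubsection*{Proof of Lemma \ref{al:half}}

The Laplace transform of the measure is analytic in the right half-plane, continuous up to its boundary, and zero on a boundary segment. By Schwarz reflection it extends analytically across that segment. It is therefore identically zero. \qed

\subsubsection*{Proof of Lemma \ref{al:filter}}

I construct a measure $h$ that nearly annihilates slow functions and nearly preserves waves, and then exponentiate it.

\emph{Step 1: the measure $h$.} There is $\kappa\in C_c^\infty(1,\infty)$ with $\int\kappa=1$, $\int|\kappa|\le2$, and $\int t^k\kappa(t)\,dt=0$ for $1\le k\le K$. To obtain it, take a density $\kappa_0\in C_c^\infty(1,2)$ with moments $m_k$. Take also $\phi_1,\dots,\phi_K\in C_c^\infty(1,2)$ with $\int t^l\phi_k=1\{l=k\}$ for $0\le l\le K$. For large $R$, the function $\kappa(t):=\kappa_0(t)-\sum_{k=1}^Km_kR^{-k-1}\phi_k(t/R)$ has these properties.

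Put $\omega:=\mu^3$, $\kappa_\mu(t):=\mu^2\kappa(\mu^2t)$, and
\[
h:=\frac1\omega\sum_{l\in\mathbb Z}\kappa_\mu(l/\omega)\,\delta_{l/\omega}-c_\mu\kappa_\mu(t)\,dt,\qquad c_\mu:=\frac1\omega\sum_{l\in\mathbb Z}\kappa_\mu(l/\omega).
\]
The measure $h$ has total mass zero and is supported in $[\mu^{-2},C\mu^{-2}]$. By convergence of Riemann sums, $\|h\|_{\mathcal M}\to2\int|\kappa|$. So $\|h\|_{\mathcal M}\le5$ for large $\mu$. It matters below that this bound does not depend on $K$.

\emph{Step 2: the action of $h$.} Integrating by parts $K$ times against periodic primitives gives two standard bounds:
\begin{equation}\label{eq:quad}
\Big|\frac1\omega\sum_lf(l/\omega)-\int f\Big|\le\frac C{\omega^K}\int|f^{(K)}|,\qquad
\Big|\int f(t,\omega t)\,dt\Big|\le\frac C{\omega^K}\int\sup_\theta|\partial_t^Kf(t,\theta)|\,dt .
\end{equation}
In both, $f$ is $C^K$ and compactly supported in $t$. In the second, it is also $1$-periodic with mean zero in $\theta$. The first bound gives $c_\mu=1+O(\mu^{-K})$. I claim that
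\begin{equation}\label{eq:h}
\|h*u\|+\|h*g^{[\mu]}-g^{[\mu]}\|\le C\mu^{-K},\qquad \|(h*u)^{(K)}\|+\|(g^{[\mu]})^{(K)}\|\le C\mu^{3K}.
\end{equation}

Consider first $h*u$, which is zero for $x\le\mu^{-2}$. Let $x>\mu^{-2}$ and $0\le t\le C\mu^{-2}$. The weight vanishes at $0$ to order at least $\alpha>K$, so for $1\le k\le K$,
\[
|u^{(k)}(x-t)|\le C(\mu+1/x)^kw(x)\le C\mu^{2k}w(x).
\]
This proves the bound on $(h*u)^{(K)}$. The inequality also holds for $k=0$ if $x\le1$. If $x>1$, it holds for $k=0$ after replacing $u$ by $u-1$, which does not change $h*u$. Thus $f(t):=\kappa_\mu(t)u(x-t)$ satisfies $\int|f|\le Cw(x)$ and $\int|f^{(K)}|\le C\mu^{2K}w(x)$. The first bound in Eq.\ (\ref{eq:quad}) gives $|h*u(x)|\le C\mu^{-K}w(x)$.

Next, periodicity implies
\[
h*g^{[\mu]}(x)=\frac1\omega\sum_l\kappa_\mu(l/\omega)\,g(x-l/\omega,\omega x)-c_\mu\int\kappa_\mu(t)\,g(x-t,\omega x-\omega t)\,dt .
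\]
By Eq.\ (\ref{eq:quad}), the second term is $O(\mu^{-K}w(x))$, and the first equals $\int\kappa_\mu(t)g(x-t,\omega x)\,dt$ up to the same error. Expand $g(x-t,\omega x)$ in $t$ and use the vanishing moments of $\kappa$. This shows that the last integral is $g(x,\omega x)+O(\mu^{-2K}\mu^Kw(x))$. The bound on $(g^{[\mu]})^{(K)}$ follows from the chain rule. This proves Eq.\ (\ref{eq:h}).

\emph{Step 3: exponentiation.} Let $T:=(K/6)\log\mu$, and define $\sigma_\mu:=\exp(-Th)$ in $\mathcal M$. Its inverse is $\exp(Th)$, and both have norm at most $e^{5T}=\mu^{5K/6}$. The power series of $\exp(-Th)$ and of $e^{-T}\exp(-T(h-\delta_0))$ give
\[
\sigma_\mu=\delta_0+\sigma'*h=e^{-T}\delta_0+\sigma''*(h-\delta_0),\qquad \|\sigma'\|_{\mathcal M},\ \|\sigma''\|_{\mathcal M}\le e^{5T}.
\]
Therefore
\[
D=\sigma'*(h*u)+e^{-T}g^{[\mu]}+\sigma''*(h*g^{[\mu]}-g^{[\mu]}).
\]
Each term is $C^K$ and vanishes for $x\le\mu^{-2}$. Eqs.\ (\ref{eq:conv}) and (\ref{eq:h}) give $\|D\|\le C\mu^{-K/6}$ and $\|D^{(K)}\|\le C\mu^{4K-K/6}$. The intermediate orders follow from the interpolation inequality
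\[
|D^{(k)}(x)|\le C\Big(d^{-k}\sup_{[x-d,x]}|D|+d^{K-k}\sup_{[x-d,x]}|D^{(K)}|\Big)
\]
with $d=\mu^{-4}$. \qed

\subsubsection*{Proof of Lemma \ref{al:match}}

Write $a:=a_j$, $\lambda:=\lambda_j$, and $S:=S_{j+1}$. For $1\le k\le K$, the $k$th derivatives of $y$, $S_j$, and $S$ are at most $C(\lambda+1/x)^k$ in absolute value. By Eq.\ (\ref{eq:b}) and the chain rule, $|U_i^{(k)}|\le C(\lambda+1/x)^kw_i$. These derivatives tend to zero at $0$, since $\alpha>K$. Also $B_i(q)\le Cq^i$ and $1-B_i(q)\le C(1-q)^{m+1-i}$. Hence $U$ is $\lambda$-slow.

I look for $z$ of the form
\[
z(x,t)=a\chi(\lambda x)\cos(2\pi t)+\sum_{l=1}^ma^{2m+1-l}p_l(x)\cos\big(2\pi(l-1)t\big),\qquad |p(x)|\le1 .
\]
The requirement is that $g$ have mean zero in $t$:
\begin{equation}\label{eq:mean}
\int_0^1\E\,b\big(y(x)+S(x)+z(x,t)\big)\,dt-\mathcal B_j[y](x)=e(x).
\end{equation}
For $p=0$, the left-hand side is zero by the definition of $S_j$. So I set $p=0$ for $x\le2/\lambda$, where $e=0$.

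Let $x\ge2/\lambda$, so that $\chi(\lambda x)=1$. The sum in $z$ is $O(a^{m+1})$. Divide coordinate $i$ of Eq.\ (\ref{eq:mean}) by $a^{2m}w_i(x)$, and expand in $p$ with an integral remainder. The equation becomes
\begin{equation}\label{eq:impl}
M(x)p+a^2R(x,p)=f(x),\qquad f_i:=a^{-2m}e_i/w_i ,
\end{equation}
where
\[
M_{il}(x):=\frac{a^{1-l}}{w_i(x)}\int_0^1\E\,b_i'\big(y+S+a\cos2\pi t\big)\cos\big(2\pi(l-1)t\big)\,dt .
\]
Here $R(x,0)=0$. By Eq.\ (\ref{eq:b}), each derivative of $R$ of total order at most $K$, with $k$ differentiations in $x$, is bounded by $C\lambda^k$ for $|p|\le1$. Admissibility gives $|f^{(k)}|\le Ca\lambda^k$.

To analyze $M$, expand $b_i'$ around $y+S$ in powers of $a\cos2\pi t$, with an integral remainder of order $l-1$. The lower powers are orthogonal to $\cos(2\pi(l-1)t)$, so the factor $a^{1-l}$ cancels. It follows that $|M^{(k)}|\le C\lambda^k$ for $k\le K$, and
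\[
M_{il}=\frac{2^{1-l}}{(l-1)!}\cdot\frac{b_i^{(l)}(y)}{w_i}+O(a).
\]
By Eq.\ (\ref{eq:b}) and Leibniz's rule, $b_i^{(l)}(y)/b_i'(y)$ is a monic polynomial in $i$ of degree $l-1$, with coefficients that are bounded functions of $y$. The determinant of these ratios is therefore the Vandermonde determinant of $1,\dots,m$. Since $b_i'(y)$ is comparable to $w_i$, the matrix $M(x)^{-1}$ is bounded uniformly in $x$ and $j$.

For small $a$, the map $p\mapsto M^{-1}(f-a^2R(x,p))$ is a contraction of the unit ball. Its fixed point is $O(a)$, and it is zero for $x\le3/\lambda$, where $f=0$. In the variable $\lambda x$, all terms of Eq.\ (\ref{eq:impl}) have bounded derivatives up to order $K$, and the Jacobian in $p$ has a bounded inverse. The implicit function theorem gives $p\in C^K$ with $|p^{(k)}|\le C\lambda^k$. This proves part 1.

Finally, let $G(x,t):=\mathcal B_{j+1}[y+z(\cdot,t)](x)$. By Eq.\ (\ref{eq:mean}), $g=G-\int_0^1G\,dt$. It vanishes for $x\le1/\lambda$, where $z=0$. For $x\ge1/\lambda$, the chain rule and Eq.\ (\ref{eq:b}) give $|\partial_x^k\partial_t^lG_i|\le C\lambda^kw_i$ whenever $1\le k+l\le K$. Also $|g_i|\le\sup_t|\partial_tG_i|\le Cw_i$. So $g$ is a $\lambda$-wave. \qed

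\paragraph{Correction to the proof of Proposition \ref{prop:res}.} The first paragraph of that proof asserts that $\pi(r)>\pi(0)$ for small $r>0$. This assertion is not proved and is not used; it should be disregarded, along with the display that follows it. The reference structure is the one with $V_i$ uniform on $[0,1]$ and $\Theta$ uniform on $[1-\eta,1]$. For small $\eta$, its revenue function is continuous and satisfies $\pi^\circ(1/2)>\pi^\circ(0)>0=\pi^\circ(1)$. Choose $r_0<1$ with $\pi^\circ<\pi^\circ(0)/2$ on $[r_0,1]$. Theorem \ref{thm:neg} gives $|\pi-\pi^\circ|\le(n+1)\epsilon$, so for small $\epsilon$ all maximizers of $\pi$ lie in $(0,r_0)$. The rest of the proof and the statement of the proposition are unchanged.

\end{document}
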